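# An Exact Capacity Law for Memorization in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model that minimizes its training loss without constraints reproduces its training set. We determine what the minimizer generates when the score network has limited capacity. For a family of fully connected ReLU networks with finite-precision weights, the probability of copying a training point converges to the largest root of $u=1-e^{-ru}$. The parameter $r$ is an explicit function of the dimension and of the capacity per sample in excess of a threshold. That threshold is half the gap in training loss between the ground-truth and empirical scores. Below it, the minimizer can close any fixed fraction of the gap, short of all of it, while its copy rate tends to zero. At the threshold, its output concentrates on $n/u$ equally likely locations: the $n$ training points and $n(1/u-1)$ spurious ones. The lower bound behind this law, and its consequences for models that attain it, hold for every architecture and in growing dimension.

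## 1 Introduction

Diffusion models sometimes return copies of their training data (Carlini et al., 2023). In experiments, the fraction of copies rises from nearly zero to nearly one as the network grows relative to the dataset (Yoon et al., 2023; Gu et al., 2023). Near this transition, models also generate *spurious states*, which are outputs that recur across independent runs of the sampler but do not belong to the training set (Pham et al., 2025).

Ye, Zhu, Tao and Chen (2025) explain memorization through two separations. The first is statistical: the empirical score has a much smaller training loss than the ground-truth score. The second is architectural: their network for the empirical score grows with the sample size, while their network for the ground-truth score does not. Both size estimates are upper bounds. Moreover, a trained network of intermediate size need not resemble either score. The question behind their work therefore remains:

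> *For a network of a given size, how often does the minimizer of the training loss generate a training point?*

We answer it exactly in the large-sample limit. Our contributions are the following.

- **Statistical theory.** We prove a sharp lower bound on the training loss of any class of scores of a given cardinality. Attaining the bound determines the copy rate and the number of spurious states (Theorem 4.2).
- **Architectural theory.** Fully connected ReLU networks with $b$-bit weights attain the bound, with every weight counted. This gives the limiting memorization ratio of all their global minimizers, for every sub-Gaussian Hölder density (Theorem 5.1).

**Notations.** Logarithms are natural, $H$ is differential entropy, and $Z\sim\mathsf N(0,I_d)$. We write $\varphi_v$ for the density of $\mathsf N(0,vI_d)$ and $\mu^v=\mu*\varphi_v$. Limits are taken as $n\to\infty$. "With high probability" means with probability tending to one, and $o_P(1)$ denotes convergence to zero in probability.

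## 2 Related Work

On the empirical side, Pham et al. (2025) find spurious states at the memorization transition and interpret them through associative memory. Kaiser and Kollmann (2026) study overfitting that goes beyond sample copying. Pai et al. (2026) bound memorization by the information that a generated sample carries about the model, and fit scaling laws to that information.

On the theoretical side, Biroli et al. (2024) and Hunt et al. (2026) locate the noise level at which exact or information-restricted empirical denoisers collapse onto training points. Their criteria compare a mutual information with $\log n$, and the same difference is our threshold $\Gamma_n$. George et al. (2025) and Latourelle-Vigeant et al. (2026) analyze random-feature and kernel models. Closest to our question, Buchanan et al. (2025) compare the losses of a generalizing denoiser and a partially memorizing one on Gaussian mixtures. They hypothesize, with experimental support, that the crossover predicts the transition. We optimize over an entire network class and derive what the minimizers generate.

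Our methods come from source coding. Lapidoth et al. (2011), Koliander et al. (2017) and Shende and Wagner (2022) study lossy compression of point patterns. The linear part of our loss curve parallels the linear tradeoff of Shende and Wagner. Guo and Li (2026) show that space-optimal membership testers must accept false items, and that optimality determines their output laws. Our spurious states are a generative analogue of that result. The network construction uses the classical combination of a large table with a small decoder, together with bit extraction (Bartlett et al., 2019). To our knowledge, the memorization curve and its validity for minimizers over neural networks are new.

## 3 Diffusion Model, Data Regularity, and Measures of Memorization

**Diffusion model.** We use the setting of Ye et al. (2025). The data $\mathcal D=\{x_1,\dots,x_n\}$ are i.i.d. from a law $P$ with density $p$, and $\hat P$ is their empirical law. The forward process has marginals $X_t=\alpha_tX_0+\sigma_tZ$, where $\alpha_t=e^{-t/2}$ and $\sigma_t^2=1-e^{-t}$. Started from $P$ or $\hat P$, it has law $P_t$ or $\hat P_t$. The training loss is
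$$\hat{\mathcal L}(s)=\int_{t_0}^T\frac1n\sum_{i=1}^n\mathbb E\,\|s(\alpha_tx_i+\sigma_tZ,t)+Z/\sigma_t\|^2\,dt .$$
We measure it by half its excess over the unconstrained minimum:
$$\mathcal E(s)=\tfrac12\big(\hat{\mathcal L}(s)-\hat{\mathcal L}(\nabla\log\hat p_t)\big)=\frac12\int_{t_0}^T\mathbb E_{\hat P_t}\|s(\cdot,t)-\nabla\log\hat p_t\|^2\,dt .$$

Scores in our classes are continuous, and are locally Lipschitz with linear growth in $x$, uniformly on $[t_0,T]$. The sampler solves
$$d\tilde X_\tau=\big[\tfrac12\tilde X_\tau+s(\tilde X_\tau,T-\tau)\big]d\tau+dB_\tau,\qquad \tilde X_0\sim\mathsf N(0,I).$$
Its output $\tilde X_{T-t_0}/\alpha_{t_0}$ has law $Q_s$. Put $\sigma=\sigma_{t_0}/\alpha_{t_0}$. Up to initialization error, the empirical score generates $x_i+\sigma Z$ for a uniform index $i$.

**Assumption 3.1.** The density is $p(x)\propto\exp(-\lambda\|x\|^2/2+g(x))$, where $|g|\le L$ and $|g(x)-g(y)|\le L\|x-y\|^\beta$. The constants $\lambda,L>0$ and $\beta\in(0,1]$ do not depend on $n$ or $d$.

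In fixed dimension, this includes all sub-Gaussian Hölder densities of Ye et al.

**Assumption 3.2.** We have $T=\log n$ and $\sigma^2=\Theta(n^{-a})$ for a constant $a>0$. Either $d$ is fixed and $ad>2$, or $d\to\infty$ with $d\le n^{\min(a,1)/20}$.

The condition $ad>2$ says that the final noise is smaller than the spacing $n^{-1/d}$ between data points, so that copies can be recognized.

**Measures of memorization.** Let $\Lambda=d\log n$, and let $h$ be the power of two in $[\sigma\Lambda^4,2\sigma\Lambda^4)$. The cubes of the grid $h\mathbb Z^d$ are called *cells*. For $Y\sim Q_s$, with nearest training points $x_{(1)},x_{(2)}$, define
$$\mathrm{Copy}(s)=Q_s(Y\text{ shares a cell with a training point}),$$
$$\mathrm{Mem}(s)=Q_s\big(\|Y-x_{(1)}\|\le\tfrac13\|Y-x_{(2)}\|\big).$$
The second quantity is the memorization ratio used by Yoon et al., Buchanan et al. and Ye et al. In fixed dimension, its limit for a fresh sample from $P$ is $3^{-d}$.

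## 4 Statistical Law: Optimal Use of Capacity Determines the Copy Rate

### 4.1 The threshold and the curve

Define
$$\Gamma_n=H(P)-\frac d2\log(2\pi e\sigma^2)-\log n .$$
This is half the integrated loss gap of Ye et al.

**Proposition 4.1.** Under Assumptions 3.1 and 3.2, $\mathbb E_{\mathcal D}\,\mathcal E(\nabla\log p_t)=\Gamma_n+o(1)$.

The proof is in Appendix A.1. For $r\ge1$, let $u(r)$ be the largest root of
$$u=1-e^{-ru}.\tag{1}$$
Thus $u(1)=0$, and we set $u(\infty)=1$. For $r>1$ and $u=u(r)$, put
$$\mathsf c_d(r)=\frac d2\log(r-1)+1+\log u-r(1-u),\qquad \mathsf e_d(r)=\frac d2\log\frac r{r-1}-\log u .\tag{2}$$

Differentiating (1) gives $u'(1-r+ru)=u(1-u)$, and hence $\mathsf c_d'=-r\,\mathsf e_d'>0$. So $\mathsf c_d$ is an increasing bijection from $(1,\infty)$ to $\mathbb R$. The loss curve $\Phi_d=\mathsf e_d\circ\mathsf c_d^{-1}$ has slope $-1/r$. For fixed $d$,
$$\Phi_d(c)\to0\quad(c\to+\infty),\qquad \Phi_d(c)+c=\tfrac d2\log r+1-r(1-u)\to0\quad(c\to-\infty).\tag{3}$$

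### 4.2 The law for an arbitrary class

**Theorem 4.2.** Suppose Assumptions 3.1 and 3.2 hold. Let $\mathcal F$ be a class of scores chosen independently of $\mathcal D$, with
$$\log|\mathcal F|\le n(\Gamma_n+c_n),\qquad r_n:=\mathsf c_d^{-1}(c_n)\to r_*\in[1,\infty).$$

1. With high probability, $\min_{s\in\mathcal F}\mathcal E(s)\ge\Phi_d(c_n)-o(1)$.

Let $\hat s\in\mathcal F$ be any data-dependent choice with $\mathcal E(\hat s)\le\Phi_d(c_n)+o_P(1)$, and put $u_*=u(r_*)$.

2. $\mathrm{Copy}(\hat s)=u_*+o_P(1)$.
3. If $r_*>1$, there are $(1+o_P(1))n/u_*$ cells, each of $Q_{\hat s}$-mass $(1+o(1))u_*/n$. Of these cells, $n-o_P(n)$ contain a training point and the rest contain none.
4. If $d$ is fixed, then $\mathrm{Mem}(\hat s)=u_*+(1-u_*)3^{-d}+o_P(1)$. Moreover, whenever $\sqrt d\,h\le\rho_n=o(n^{-1/d})$, the $Q_{\hat s}$-mass within distance $\rho_n$ of $\mathcal D$ is $u_*+o_P(1)$.

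**Proposition 4.3.** If $r_*>1$, there is a class $\mathcal F$ as in Theorem 4.2 with $\min_{\mathcal F}\mathcal E=\Phi_d(c_n)+o_P(1)$.

The proofs are in Appendices A and B. We make two observations.

**Spurious states save capacity.** Consider a model with $n/u$ equally weighted centers, any $n$ of which may serve as the training points. This freedom saves $H_{\rm b}(u)/u$ nats per training point, where $H_{\rm b}$ is binary entropy. It costs $\log(1/u)$ in loss. If one nat of capacity is worth $1/r$ in loss, the best balance is equation (1). The saving has infinite slope at $u=1$, so some spurious centers are always worthwhile. Theorem 4.2 shows that every optimal model makes this same choice, whatever its parametrization.

**The law simplifies in high dimension.** Suppose $d\to\infty$ and the capacity exceeds $n\Gamma_n$ by $\theta$ bits per training coordinate, so that $c_n/d\to\theta\log2$. Then (2) gives $r_*=1+4^\theta$. The copy rate of an optimal model is the positive root of $u=1-\exp(-(1+4^\theta)u)$.

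## 5 Architectural Law: Minimizers over ReLU Networks Follow the Curve

Theorem 4.2 describes the minimizers of a class only if that class wastes $o(n)$ nats of capacity. We show that a fully connected network meets this requirement.

Fix a set $\mathcal A\subset\mathbb R$ of $2^b$ numbers containing $0,\pm1$ and $\frac12$, such as a fixed-point format. Let $w=\lceil n^{1/4}\rceil$ and $W\ge w$. The class $\mathcal F(W)$ consists of the fully connected ReLU networks with input $(x,t)$ and the following layers, in order:

- $w$ hidden layers of width $w$;
- two hidden layers of width $W$;
- $w$ hidden layers of width $w$, and an affine output layer.

All $N=W^2+O(Ww+w^3)$ weights and biases range freely over $\mathcal A$. The class does not depend on $P$.

**Theorem 5.1.** Suppose Assumptions 3.1 and 3.2 hold, with $d$ and $P$ fixed. Let $W=W_n$ satisfy
$$c_n:=\frac{bN\log2}{n}-\Gamma_n\to c\in[-\infty,\infty].$$
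Put $u_*=u(\mathsf c_d^{-1}(c))$, with $u_*=0$ if $c=-\infty$ and $u_*=1$ if $c=+\infty$. Then every $\hat s\in\mathcal F(W)$ with $\hat{\mathcal L}(\hat s)\le\min_{\mathcal F(W)}\hat{\mathcal L}+o_P(1)$ satisfies
$$\mathcal E(\hat s)=\Phi_d(c_n)+o_P(1),$$
$$\mathrm{Copy}(\hat s)=u_*+o_P(1),\qquad \mathrm{Mem}(\hat s)=u_*+(1-u_*)3^{-d}+o_P(1).$$
For finite $c$, part 3 of Theorem 4.2 holds as well.

The proof is in Appendix C. The wide layers store a short record for each small region of space. The narrow layers expand the relevant record into a list of centers and evaluate the score of their mixture.

**The two separations are governed by one number.** The critical size is $bN=n\Gamma_n/\log2$ bits. Since $\Gamma_n=(ad/2-1)\log n+O(1)$, the transition has relative width of order $1/\log n$. The data distribution enters only through its entropy. In particular, $N=\Omega(n\log n)$ weights of fixed precision are necessary to approximate the empirical score with bounded $\mathcal E$.

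**Closing the gap does not force copying.** Give the network a fraction $\theta<1$ of the critical capacity. By (3), its minimizer has $\mathcal E=(1-\theta)\Gamma_n+o_P(1)$, so it closes a fraction $\theta$ of the loss gap. Its memorization ratio nevertheless converges to that of fresh data, even for $\theta=0.99$.

**Width, precision and stopping time are interchangeable.** They affect the law only through $c$. Narrowing or quantizing a network, followed by retraining to optimality, suppresses copying once the capacity falls through the critical window. Multiplying $\sigma$ by a constant $\theta<1$ lowers $c$ by $d\log(1/\theta)$. At fixed capacity within the window, training down to a *smaller* noise level therefore makes the minimizer copy *less*.

## 6 Numerical Values

The table evaluates (1) and (2). It is not experimental data.

| $r$ | Copy rate $u$ | Spurious states per training point | Excess nats per sample, $d=2$ | Excess bits per coordinate, $d\to\infty$ |
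|---|---|---|---|---|
| 1.1 | 0.176 | 4.68 | −3.95 | −1.66 |
| 1.5 | 0.583 | 0.716 | −0.86 | −0.50 |
| 2 | 0.797 | 0.255 | 0.37 | 0 |
| 3 | 0.940 | 0.063 | 1.45 | 0.50 |
| 5 | 0.993 | 0.007 | 2.34 | 1 |

## 7 Conclusions and Limitations

We have determined the training loss, the memorization ratio and the number of spurious states of optimally trained diffusion models as functions of their capacity.

The results have several limitations. They concern minimizers to within $o(1)$, and we do not claim that gradient descent finds these. They use the time weighting of Ye et al., the exact reverse SDE and finite-precision weights. In growing dimension, the class attaining the bound is a codebook that depends on $P$; we prove attainment by ReLU networks only in fixed dimension. Finally, a vanishing copy rate is not a privacy guarantee, since the models below the threshold can still fit their training data very closely.

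## Appendix A. Proof of Proposition 4.1 and Theorem 4.2

### A.1 Preliminaries and proof of Proposition 4.1

Set $v=e^t-1$, $y=x/\alpha_t$ and $\bar s(y,v)=\alpha_ts(\alpha_ty,t)$. In these coordinates,
$$\mathcal E(s)=\frac12\int_{\sigma^2}^{n-1}\mathbb E_{\hat P^v}\|\bar s(\cdot,v)-\nabla\log\hat p^v\|^2\,dv .$$
We use three standard facts.

- **Girsanov bound** (Song et al., 2021):
$$\mathrm{KL}(\hat P^{\sigma^2}\|Q_s)\le\mathcal E(s)+\mathrm{KL}(\hat P_T\|\mathsf N(0,I)).$$
- **De Bruijn identity** (Lyu, 2009): for a probability measure $\nu$,
$$\frac{d}{dv}\mathrm{KL}(\hat P^v\|\nu^v)=-\frac12\mathbb E_{\hat P^v}\|\nabla\log\hat p^v-\nabla\log\nu^v\|^2.$$
- **Entropy power inequality** (Cover and Thomas, 2006): if $X$ is independent of $Z$ and $H(X)=H(\sigma Z)+\frac d2\log\theta$, then $H(X+\sigma Z)\ge H(\sigma Z)+\frac d2\log(1+\theta)$.

The *core* of a cell consists of its points at distance more than $\sigma\Lambda$ from its boundary. If $x$ is in a core, then $x+\sigma Z$ leaves the cell with probability at most $\delta=2de^{-\Lambda^2/2}$. A training point is *good* if it lies in the core of a cell containing no other training point.

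Since $P\le e^{2L}\mathsf N(0,I/\lambda)$, a point fails to be good with probability at most $O(d\Lambda^{-3})+n(Ch)^d=O(\Lambda^{-2})$. Here we use $ad>2$ for fixed $d$, and $h\le n^{-a/4}$ for growing $d$. The same domination gives $\operatorname{Var}\log p(x_1)=O(d)$. Hence the following event $\Omega$ has high probability:

- $\|x_i\|^2\le C\Lambda$ and $\|x_i\|_\infty\le\frac12\log n$ for all $i$;
- at least $k=\lceil n(1-\Lambda^{-3/2})\rceil$ points are good;
- $|\sum_i\log p(x_i)+nH(P)|\le n^{3/4}$.

Let $I$ consist of the first $k$ good indices. On $\Omega$ we have $|\log p(x_i)|=O(\Lambda)$. Since $(n-k)\Lambda=o(n)$,
$$\sum_{i\in I}\log p(x_i)=-nH(P)+o(n).\tag{4}$$
Also $\mathrm{KL}(\hat P_T\|\mathsf N(0,I))=O(\Lambda/n)$ on $\Omega$, by convexity.

For a law $Q$, put $\kappa_Q(x)=\mathrm{KL}(\mathsf N(x,\sigma^2I)\|Q)\ge0$. Let $\varepsilon_{\mathcal D}\ge0$ be the conditional entropy of a uniform index $i$ given $x_i+\sigma Z$. Then $H(\hat P^{\sigma^2})=H(\sigma Z)+\log n-\varepsilon_{\mathcal D}$, so
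$$\mathrm{KL}(\hat P^{\sigma^2}\|Q)=\frac1n\sum_{i=1}^n\big(\kappa_Q(x_i)-\log n\big)+\varepsilon_{\mathcal D}.\tag{5}$$
The cell of $x_i+\sigma Z$ identifies $i$ with average error probability $O(\Lambda^{-2})$. Fano's inequality gives $\mathbb E\varepsilon_{\mathcal D}=o(1)$.

*Proof of Proposition 4.1.* By the de Bruijn identity,
$$\mathcal E(\nabla\log p_t)=\mathrm{KL}(\hat P^{\sigma^2}\|P^{\sigma^2})-\mathrm{KL}(\hat P^{n-1}\|P^{n-1}).$$
The second term has mean $O(d/n)$ by convexity. The first has mean $H(P^{\sigma^2})-H(\sigma Z)-\log n+o(1)$. Finally,
$$H(P)\le H(P^{\sigma^2})\le-\mathbb E\log p(x_1+\sigma Z)\le H(P)+\lambda d\sigma^2/2+L(\sigma\sqrt d)^\beta=H(P)+o(1).\qquad\square$$

### A.2 Proof of Theorem 4.2

The proof has four steps. We first bound how well a model can fit a point using the mass it gives to one cell. We then compare the training set with a random set that includes each cell independently. The last two steps read off the copy rate and the nearest-neighbor statistics from this comparison.

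Write $r=r_n$ and $u=u(r)$, and define
$$z=\frac{u^{1-r}}{1-u},\qquad K_r=\Big(\frac{(r-1)^{r-1}}{r^r}\Big)^{d/2},\qquad \psi_r(y)=ry-\log(1+zy^r).$$
From (1) and (2),
$$r\,\Phi_d(c_n)+c_n=\log(z/K_r)+1-r.\tag{6}$$

Let $\pi(y)=zy^r/(1+zy^r)$. This function increases from $0$ to $1$, and $\pi(u)=u$. The derivative of $\psi_r(y)/y$ is $-[r\pi(y)+\log(1-\pi(y))]/y^2$. By (1), it is negative for $y<u$ and positive for $y>u$. As $\psi_r(u)=0$, we obtain $\psi_r\ge0$. These definitions extend continuously to $r=1$, where $z=1$, $u=0$, and $\psi_1(y)/y$ is positive and increasing.

Let $C_1,\dots,C_J$ be the cells meeting $[-\log n,\log n]^d$, so $\log J=O(\Lambda)$. For $s\in\mathcal F$, write $\kappa_s=\kappa_{Q_s}$ and set
$$y_j=nQ_s(C_j)+\frac1J,\qquad \pi_j=\pi(y_j),\qquad \Psi_s=\frac1n\Big[\sum_j\psi_r(y_j)+r\Big(n+1-\sum_jy_j\Big)\Big].$$
Both terms of $\Psi_s$ are nonnegative. Let $\Pi_s$ be the law of independent Bernoulli variables with means $\pi_j$. On $\Omega$, let $\xi\in\{0,1\}^J$ indicate the cells of the points $x_i$, $i\in I$.

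#### Step 1. A bound for one cell

**Lemma A.1.** Uniformly in $s$ and $j$,
$$\int_{\mathrm{core}(C_j)}e^{-r\kappa_s(x)}dx\le(1+o(1))\,(2\pi e\sigma^2)^{d/2}K_r\,(y_j/n)^r .$$

*Proof.* We may assume the integral is positive. Let $X$ have density proportional to the integrand on the core. The logarithm of the integral equals $H(X)-r\,\mathbb E\kappa_s(X)$, and
$$\mathbb E\kappa_s(X)=H(X+\sigma Z)-H(\sigma Z)+\mathrm{KL}(\mathrm{law}(X+\sigma Z)\|Q_s).$$
The variable $X+\sigma Z$ lies in $C_j$ with probability at least $1-\delta$. By data processing, the last term is at least
$$\log(n/y_j)-\delta\log(nJ)-H_{\rm b}(\delta)=\log(n/y_j)-o(1).$$
By the entropy power inequality, the logarithm of the integral is therefore at most
$$H(\sigma Z)+\frac d2\max_{\theta>0}\big[\log\theta-r\log(1+\theta)\big]+r\log(y_j/n)+o(1).$$
The maximum is attained at $\theta=1/(r-1)$ and contributes $\log K_r$. $\square$

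#### Step 2. Comparison with independent cells

**Lemma A.2.** Fix sets $A_s\subset\{0,1\}^J$, $s\in\mathcal F$, independently of the data. With high probability, every $s$ with $\xi\in A_s$ satisfies
$$r\big(\mathcal E(s)-\Phi_d(c_n)\big)\ge\Psi_s+\frac1n\log\frac1{\Pi_s(A_s)}-o(1),$$
where the $o(1)$ does not depend on $s$.

*Proof.* Put
$$V_s=\mathbf 1_\Omega\,\mathbf 1\{\xi\in A_s\}\exp\Big(-r\sum_{i\in I}\kappa_s(x_i)\Big).$$
To bound $\mathbb EV_s$, sum over the $\binom nk=e^{o(n)}$ values of $I$, over the values of $\xi$, and over the $k!$ assignments of indices to occupied cells. By (4), the joint density of the selected points is at most $e^{-nH(P)+o(n)}$ wherever $V_s\ne0$. Lemma A.1 gives
$$\mathbb EV_s\le e^{-nH(P)+o(n)}\,k!\,\big[(2\pi e\sigma^2)^{d/2}K_rn^{-r}\big]^k\sum_{\xi\in A_s,\ |\xi|=k}\ \prod_jy_j^{r\xi_j}.$$
The last sum is at most
$$z^{-k}\,\Pi_s(A_s)\prod_j(1+zy_j^r)=z^{-k}\,\Pi_s(A_s)\,e^{r(n+1)-n\Psi_s}.$$
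Replacing $k$ by $n$ changes the bound by a factor $e^{O((n-k)\Lambda)}=e^{o(n)}$. Stirling's formula and (6) yield
$$\mathbb EV_s\le\Pi_s(A_s)\exp\big(-n[\Gamma_n+c_n+r\Phi_d(c_n)+r\log n+\Psi_s]+o(n)\big).$$

By Markov's inequality and a union bound, with probability at least $1-1/n$, we have $V_s\le n|\mathcal F|\,\mathbb EV_s$ for all $s$. The factor $|\mathcal F|$ cancels the term $\Gamma_n+c_n$. On the other hand, (5) and the Girsanov bound show that, on $\Omega$,
$$\sum_{i\in I}\kappa_s(x_i)\le n\big(\mathcal E(s)+\log n+o(1)\big).$$
Comparing the two bounds on $V_s$ proves the lemma. $\square$

Taking $A_s=\{0,1\}^J$ proves part 1 and shows that $\Psi_{\hat s}=o_P(1)$. General sets give the following consequence, for any constant $\epsilon>0$:
$$\sup_s\Pi_s(A_s)\le2e^{-\epsilon n}\quad\Longrightarrow\quad\mathbb P(\xi\in A_{\hat s})\to0.\tag{7}$$

#### Step 3. The copy rate

Fix $\epsilon>0$. The monotonicity of $\psi_r(y)/y$ on each side of $u$, and its continuity in $r$, give a constant $\epsilon'>0$ such that $\psi_{r_n}(y)\ge\epsilon'y$ whenever $|y-u_*|>\epsilon$ and $n$ is large.

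Since $\Psi_{\hat s}=o_P(1)$, we can choose a deterministic $\epsilon_n\to0$ slowly enough that the sets $S=S_s=\{j:|y_j-u_*|\le\epsilon_n\}$ satisfy, at $s=\hat s$,
$$\sum_{j\in S}y_j=n+o_P(n).\tag{8}$$

We have $\pi_j=1-\exp(-ry_j+\psi_r(y_j))$. Therefore $\pi_j\le ry_j$ and $|\pi_j-(1-e^{-ry_j})|\le\psi_r(y_j)$. Also $(1-e^{-ry_j})/y_j\to1$ uniformly on $S$, including when $r_*=1$. Hence, at $s=\hat s$,
$$\sum_{j\in S}|\pi_j-y_j|=o_P(n).\tag{9}$$

For every $s$ we have $\sum_j\pi_j=O(n)$. By Bernstein's inequality, the event $|\sum_{j\in S}(\xi_j-\pi_j)|>\epsilon n$ has exponentially small $\Pi_s$-probability, uniformly in $s$. Combining (7), (8) and (9) gives
$$\sum_{j\in S}\xi_j=n+o_P(n).\tag{10}$$

Thus the cells in $S$ carry mass $1-o_P(1)$, each has mass $(u_*+o(1))/n$, and $n-o_P(n)$ of them contain a training point. Parts 2 and 3 follow.

#### Step 4. Nearest-neighbor statistics

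Let $d$ be fixed. For $y\in\mathbb R^d$, let $\Delta(y)=(\Delta_1,\Delta_2)$ be $n^{1/d}$ times the two smallest distances from $y$ to training points *outside the cell of $y$*. Let $\mu$ be the law of the two smallest norms in a homogeneous Poisson process with random intensity $p(X)$, $X\sim P$. Under $\mu$, both distances are positive and $(\Delta_1/\Delta_2)^d$ is uniform on $[0,1]$.

Fix a Lipschitz function $f:[0,\infty)^2\to[0,1]$ vanishing outside $[0,R]^2$. The rescaled samples around two given training points converge to two independent such Poisson processes. A second-moment computation gives the usual law of large numbers (see Penrose and Yukich, 2003):
$$\frac1n\sum_if(\Delta(x_i))=\int f\,d\mu+o_P(1).\tag{11}$$

Partition space into cubic *boxes*, each a union of cells, of side $(K+o(1))n^{-1/d}$. A box is *light* if its $y_j$ sum to at most $K'$. Here $K$ and $K'$ are large constants. Let $G=G_s$ consist of the $j\in S$ whose cell lies in a light box, at distance more than $(R+1)n^{-1/d}$ from its boundary.

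For $j\in G$, let $F_j(\xi)$ be $f$ evaluated at the two smallest rescaled distances from the center of $C_j$ to centers of other occupied cells. Set it to zero if there are fewer than two. Then $F_j$ depends only on the coordinates of $\xi$ in its own box, and not on $\xi_j$.

Under $\Pi_s$, the sums $U_{\mathcal B}=\sum_{j\in G\cap\mathcal B}(\xi_j-\pi_j)F_j$ over boxes $\mathcal B$ are therefore independent and centered. Put $m_{\mathcal B}=\sum_{j\in\mathcal B}\pi_j$. In a light box, $m_{\mathcal B}\le rK'$ and $|U_{\mathcal B}|\le m_{\mathcal B}+\sum_{j\in\mathcal B}\xi_j$. It follows that $\mathbb E[U_{\mathcal B}^2e^{|U_{\mathcal B}|}]\le C_{K'}m_{\mathcal B}$, and so
$$\mathbb E_{\Pi_s}\exp\Big(\tau\sum_{\mathcal B}U_{\mathcal B}\Big)\le e^{C'_{K'}\tau^2n}\qquad(|\tau|\le1).$$
Chernoff's bound, (7) and (9) now give, at $s=\hat s$,
$$\frac1n\sum_{j\in G}y_jF_j=\bar F+o_P(1),\qquad\text{where }\bar F=\frac1n\sum_{j\in G}\xi_jF_j .\tag{12}$$

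We next compare $\bar F$ with (11). The expected fraction of training points excluded for being near a box boundary is $O((R+1)/K)$. The squared numbers of training points in the boxes have expected sum $O(K^dn)$. By Cauchy–Schwarz, any $m$ boxes therefore contain $O_P(\sqrt{K^dnm})$ training points.

Apply this to the at most $(n+1)/K'$ boxes that are not light, and to the $o(n)$ boxes containing a point with index outside $I$. In all remaining boxes, $f(\Delta(y))=F_j+o(1)$ for $y\in C_j$, $j\in G$. Together with (10) and (11), this shows the following. For any $\epsilon>0$, if $K$ and then $K'$ are large, then $\bar F\ge\int f\,d\mu-\epsilon$ with probability at least $1-\epsilon$ for large $n$.

The light boxes containing a point with index outside $I$ have total $Q_{\hat s}$-mass $o(1)$. Also $\frac1n\sum_{j\in G}y_j\xi_jF_j=u_*\bar F+o(1)$. Let $\chi(Y)$ count the training points in the cell of $Y\sim Q_{\hat s}$. Then (12) gives
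$$\mathbb E_Y[f(\Delta(Y));\chi=1]\ge u_*\!\int\! f\,d\mu-o_P(1),\qquad \mathbb E_Y[f(\Delta(Y));\chi=0]\ge(1-u_*)\!\int\! f\,d\mu-o_P(1).$$

Approximate indicators of open sets from below, and consider the disjoint events
$$\{\chi=1,\ \Delta_1>\epsilon\},\qquad\{\chi=0,\ \epsilon<\Delta_1<\Delta_2/3\},\qquad\{\chi=0,\ \Delta_1>\max(\epsilon,\Delta_2/3)\}.$$
Their masses are asymptotically at least $u_*$, $(1-u_*)3^{-d}$ and $(1-u_*)(1-3^{-d})$, up to errors that vanish with $\epsilon$. These three numbers sum to one. For large $n$, exactly the first two events meet the criterion defining $\mathrm{Mem}$, and exactly the first lies within distance $\rho_n$ of $\mathcal D$. This proves part 4. $\square$

## Appendix B. Covering the Training Set and Proof of Proposition 4.3

Let $r$ range over a compact subset of $(1,\infty)$, and put $u=u(r)$ and $D=\sigma^2/(r-1)$. Given $m$ points $x_i$, set $M=\lceil m/u\rceil$. A tuple of centers $\zeta_1,\dots,\zeta_M$ *covers* the points if some injection $\iota$ satisfies
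$$\sum_{i\le m}\|\zeta_{\iota(i)}-x_i\|^2\le D(md+3\sqrt{md}).$$

**Lemma B.1.** Let $m\le n$ and $m/d\to\infty$. Suppose the $x_i$ lie in the cores of distinct cells. Let $\rho$ be a probability density that is at least $\rho_i$ on the cell of $x_i$, and that gives these cells total mass $o(1)$. For i.i.d. centers drawn from $\rho$,
$$\log\mathbb P(\text{cover})\ge\sum_{i\le m}\log(m\rho_i)+m\big[H(\sigma Z)-\mathsf c_d(r)-o(1)\big].\tag{13}$$
If the centers cover the points and $\nu\ge(1-o(1))\frac un\sum_j\mathsf N(\zeta_j,DI)$, then
$$\sum_{i\le m}\big(\kappa_{\nu^{\sigma^2}}(x_i)-\log n\big)\le m\big(\mathsf e_d(r)+o(1)\big).\tag{14}$$

*Proof.* Consider the $m$-tuples with $\zeta_i$ in the cell of $x_i$ and
$$\Big|\sum_i\|\zeta_i-x_i\|^2/D-md\Big|\le3\sqrt{md}.$$
Under $\bigotimes_i\mathsf N(x_i,DI)$, this set has probability at least $7/9-o(1)$, by Chebyshev's inequality and the definition of a core. On the set, the Gaussian density is at most $(2\pi eD)^{-md/2}e^{3\sqrt{md}/2}$. Its volume is therefore at least $(2\pi eD)^{md/2}e^{-o(m)}$.

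For each injection, require the selected centers to belong to this set and all other centers to avoid the $m$ cells. These events are disjoint. Each has probability at least $(2\pi eD)^{md/2}e^{-o(m)}\prod_i\rho_i$. By Stirling's formula and (1), their number satisfies
$$\log\frac{M!}{(M-m)!}=m\big[\log m-1-\log u+r(1-u)+o(1)\big].$$
This proves (13).

For (14), retain only the component centered at $\zeta_{\iota(i)}$. Since $\sigma^2+D=rD$,
$$\kappa_{\nu^{\sigma^2}}(x_i)-\log n\le-\log u+\frac d2\Big(\log\frac r{r-1}-\frac1r\Big)+\frac{\|x_i-\zeta_{\iota(i)}\|^2}{2rD}+o(1).$$
Summing gives (14). The right-hand sides are nonnegative, so (14) also holds when its left-hand sum is restricted to a subset. $\square$

*Proof of Proposition 4.3.* Fix $\epsilon>0$ and take $r=\mathsf c_d^{-1}(c_n-\epsilon)$. This stays in a compact subset of $(1,\infty)$. Apply Lemma B.1 to the $k$ points indexed by $I$, with $\rho=p$. On $\Omega$, the function $\log p$ varies by $O(\Lambda h+(\sqrt d\,h)^\beta)=o(1)$ on each of their cells. By (4), the covering probability is at least $\exp(-n(\Gamma_n+c_n-\epsilon+o(1)))$.

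Draw $\lfloor e^{n(\Gamma_n+c_n)}\rfloor$ independent tuples. With high probability, one of them covers the selected points. By averaging, some deterministic list has this property with high probability over $\mathcal D$. Let $\mathcal F$ contain, for each tuple in that list, the exact score of the forward process started from
$$\nu=\Big(1-\frac1n\Big)\frac1M\sum_j\mathsf N(\zeta_j,DI)+\frac1n\mathsf N(0,I).$$

The last component gives $\kappa_{\nu^{\sigma^2}}(x_i)=O(\Lambda)$ for $i\notin I$. For a covering tuple, the de Bruijn identity, (5) and (14) give $\mathcal E\le\Phi_d(c_n-\epsilon)+o_P(1)$. Since $\Phi_d$ is 1-Lipschitz, letting $\epsilon\to0$ slowly proves the upper bound. The lower bound is part 1 of Theorem 4.2. $\square$

## Appendix C. Proof of Theorem 5.1

Fix $r>1$, with $u$ and $D$ as in Appendix B. Let $\eta>0$ be a sufficiently small constant depending on $d$. We encode the data locally, define a score from the code, implement that score in $\mathcal F(W)$, and finally choose $r$.

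### C.1 Step 1. A local code

Partition space into dyadic cubes of side $\Theta(n^{-\eta})$, called *blocks*. Subdivide them into dyadic *buckets* of side $\ell$, where $n\ell^d=\Theta(n^\eta)$. Each bucket is a union of cells.

A block and its buckets are *active* if the block meets $\{\|x\|^2\le A\log\log n\}$. Choose the constant $A$ so that the inactive region has $P^v$-mass at most $\log^{-4}n$ for all $0\le v\le1$. There are $n^{\eta d+o(1)}$ active blocks. On each of them, the maximum $\bar p$ of $p$ satisfies $|\log\bar p|=O(\log\log n)$ and $p/\bar p=1-O(n^{-\eta'})$ for a constant $\eta'>0$.

Define
$$\gamma(x)=-\log(np(x))-H(\sigma Z).$$
Then $\int\gamma\,dP=\Gamma_n$ and $\int\gamma^2dP=O(\log^2n)$. In particular, the inactive region contributes $o(1)$ to $\int|\gamma|\,dP$.

By Chernoff's bound, with high probability every active bucket contains at most
$$m=\lceil(1+n^{-\eta/3})\,n\bar p\,\ell^d\rceil=n^{\eta+o(1)}$$
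training points. In each bucket, keep the good points and add dummy points in the cores of other cells until there are exactly $m$. Apply Lemma B.1 with $\rho$ uniform on the bucket $\mathcal B$. The covering probability is at least a number $q$, depending only on the block, with
$$\log\frac1q=n\int_{\mathcal B}\big(\gamma+\mathsf c_d(r)+o(1)\big)dP .$$

Round the centers down to a dyadic grid of mesh $\Theta(\sigma/n)$. This preserves (14) and turns a uniform tuple into a uniform binary string of length $n^{\eta+o(1)}$. At least a fraction $q$ of the strings are roundings of covering tuples.

Let $R=\lceil\log_2(n^2/q)\rceil$. For a uniformly random affine map over $\mathbb F_2$, the images of the $2^R$ inputs in $\mathbb F_2^R$ are uniform and pairwise independent. By Chebyshev's inequality, the probability that none is a rounded covering tuple is at most $n^{-2}$.

Use restrictions of a single affine map for all buckets. There are fewer than $n$ active buckets, so some map succeeds for all of them. Fix that map, whose description has $n^{2\eta+o(1)}$ bits. Call a successful input the *record* of its bucket.

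Order the active buckets block by block. Let $U$ be the union of a deterministic initial segment of this order. We store only the records of $U$. Their total length in bits is
$$\frac n{\log2}\Big(\int_U\big(\gamma+\mathsf c_d(r)\big)dP+o(1)\Big).\tag{15}$$

### C.2 Step 2. A score that needs only one record

Define the measure
$$\nu=\frac un\sum_{\text{centers }\zeta\text{ in }U}\mathsf N(\zeta,DI)+\bar p\,\mathrm{Leb}\big|_{\text{active}\setminus U}+\frac1n\mathrm{Leb}\big|_{[-\log n,\log n]^d}.$$
Its mass is $1+o(1)$. Normalizing it changes relative entropies by $o(1)$ and leaves scores unchanged. We evaluate (5) for three kinds of training points.

- Good points in $U$ are handled by (14).
- For a good point $x$ in an active bucket $\mathcal B$ outside $U$, we have $\kappa_{\nu^{\sigma^2}}(x)-\log n\le\gamma(x)+o(1)$. Indeed, $(\mathbf 1_{\mathcal B}*\varphi_{\sigma^2})(x+\sigma z)\ge\mathbb P(\|z+Z\|_\infty\le\Lambda)$. The negative logarithm of this probability tends to zero and is $O(1+\|z\|^2)$, so dominated convergence applies.
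- The other $O_P(n\log^{-3/2}n)$ points cost $O(\log n)$ each, by the last component of $\nu$.

Chebyshev's inequality for the sum of the $\gamma(x_i)$ now gives
$$\mathrm{KL}(\hat P^{\sigma^2}\|\nu^{\sigma^2})\le\mathsf L(U)+o_P(1),\qquad\mathsf L(U):=\mathsf e_d(r)P(U)+\int_{U^c}\gamma\,dP .\tag{16}$$

Define $v_1$ by $nv_1^{d/2}=n^{\eta/2}$, and put $t_1=\log(1+v_1)$. We construct a function $s^*$ separately on the two sides of this time.

**Small noise.** For $v\le v_1$, set $\bar s^*(y,v)=0$ if $y\notin U$. If $y$ is in a bucket $\mathcal B\subset U$, set
$$\bar s^*(y,v)=\nabla_y\log\Big(\frac1n+\frac un\sum_{\zeta\in\mathcal B}\varphi_{v+D}(y-\zeta)\Big).$$
Centers farther than $\sqrt{v+D}\log n$ contribute $n^{-\omega(1)}$. Hence $\|\bar s^*(y,v)\|\le2\log n/\sqrt v$ everywhere.

Let $E$ consist of the inactive region and all points within $\sqrt{v_1}\log n$ of a bucket boundary. Outside $E$, other buckets change $\nu^v$ and its gradient by $n^{-\omega(1)}$. The uniform components are constant to the same accuracy, and $\nu^v\ge1/(2n)$. Thus $\bar s^*=\nabla\log\nu^v+n^{-\omega(1)}$ outside $E$. By the de Bruijn identity and (16), this region contributes at most $\mathsf L(U)+o_P(1)$ to $\mathcal E(s^*)$.

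Since $\sqrt{v_1}/\ell=O(n^{-\eta/(2d)})$, we have $\mathbb E\hat P^v(E)=P^v(E)=O(\log^{-4}n)$. The empirical score is a conditional expectation of $-Z/\sqrt v$, so its fourth moment is $O(v^{-2})$. By Cauchy–Schwarz, the expected contribution of $E$ is
$$O(\log^{-2}n)\int_{\sigma^2}^{v_1}\frac{dv}v=o(1).$$

**Large noise.** The function $\nabla\log p_t(x)+x$ is square integrable under $p_t(x)\,dx\,dt$ on $t>0$, with squared norm $2\,\mathrm{KL}(P\|\mathsf N(0,I))$. Choose dyadic step functions $\phi_n$ converging to it in this norm, slowly enough that each is described by $O(\log n)$ bits. Set $s^*(x,t)=-x+\phi_n(x,t)$ for $t>t_1$.

Since $\mathbb E\hat P_t=P_t$, the de Bruijn identity bounds the expected contribution of these times by $o(1)+2\,\mathbb E\,\mathrm{KL}(\hat P^{v_1}\|P^{v_1})$. Jensen's inequality and $\log(1+x)\le\sqrt x$ give
$$\mathbb E\,\mathrm{KL}(\hat P^{v_1}\|P^{v_1})\le\int p^{v_1}\log\frac{\mathbb E(\hat p^{v_1})^2}{(p^{v_1})^2}\le\int p^{v_1}\log\Big(1+\frac{(2\pi v_1)^{-d/2}}{n\,p^{v_1}}\Big)\le n^{-\eta/4}\int\sqrt{p^{v_1}}=o(1).$$
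Altogether,
$$\mathcal E(s^*)\le\mathsf L(U)+o_P(1).\tag{17}$$

### C.3 Step 3. Implementation by a ReLU network

**Lemma C.1.** If $W^2=O(n\log n)$, there is a storage budget of $bN-o(n)$ bits with the following property. Whenever the records of $U$ fit within it, some $s\in\mathcal F(W)$ satisfies $\int_{t_0}^T\mathbb E_{\hat P_t}\|s-s^*\|^2dt\le1/n$ on $\Omega$.

*Proof.* We first describe a Boolean computation. On $[-n,n]^d\times[t_0,T]$, the function $s^*$ is bounded by $n^{O(1)}$ and is piecewise $n^{O(1)}$-Lipschitz. Its pieces are separated by $n^{O(1)}$ hypersurfaces on which $t$, a coordinate of $x$, or a coordinate of $x/\alpha_t$ is constant. For any constant $C$, therefore, $O(\log n)$ binary digits of $(x,t)$ determine $s^*$ to accuracy $n^{-C}$, outside a set of Lebesgue measure $n^{-C}$.

Concatenate the records and cut the result into words of $\lceil n^{2\eta}\rceil$ symbols of $b$ bits. Let consecutive words overlap by the maximal record length. Every record then lies within one word, and the overlap wastes a fraction $n^{-\eta+o(1)}$ of the storage.

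The computation finds the bucket of $x/\alpha_t$. It obtains the address of the record from a table with one entry per block, and reads one word. It then applies the affine map and evaluates the formula for $s^*$ to $O(\log n)$ digits. Apart from reading the word, this takes Boolean circuits of size $n^{O(\eta)}$, with the implied constant depending only on $d$. Choose $\eta$ so that their size is at most $n^{1/5}$.

*Narrow layers.* The gates $\mathrm{ReLU}(x+y-1)$ and $\mathrm{ReLU}(1-x)$ implement AND and NOT. Signed values are carried as differences of two neurons. Doubling is performed by duplicating and adding, and halving uses the weight $\frac12$.

To extract a binary digit of $z\in[0,1)$, compute
$$\mathrm{ReLU}(2^K(z-\tfrac12)+1)-\mathrm{ReLU}(2^K(z-\tfrac12)),$$
and replace $z$ by $2z$ minus this digit. With $K=O(\log n)$ large enough, all required digits are exact outside a further set of measure $n^{-C}$. The output is assembled from bits, each clipped to $[0,1]$, by doubling and halving. All these operations fit in width and depth $w$. Unused layers copy their inputs.

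*Wide layers.* Reserve $w$ neurons in each wide layer for passing values through. Store the words in the remaining weights between the two layers, with several words attached to each neuron $i$ of the first. Let $A_{i,g,l}\in\mathcal A$ be symbol $l$ of word $g$ at neuron $i$.

To read the word at address $(i_0,g_0)$, the first wide layer computes
$$e_i=\mathrm{ReLU}(1-\mathrm{Ham}(i,i_0))=\mathbf 1\{i=i_0\},$$
where $\mathrm{Ham}$ is the Hamming distance between binary expansions. This needs only weights $0$ and $-1$ and bias $1$, given the address bits and their complements.

Fix a power of two $K_0>\max_{A\in\mathcal A}|A|$. Neuron $(g,l)$ of the second wide layer computes
$$\mathrm{ReLU}\Big(\sum_iA_{i,g,l}\,e_i+K_0-2K_0\,\mathrm{Ham}(g,g_0)\Big).$$
The constant and the scaled address bits are supplied by the reserved neurons. The value is $A_{i_0,g_0,l}+K_0$ when $g=g_0$, and zero otherwise. The next layer sums over $g$. Comparisons with fixed dyadic thresholds then convert each symbol into $b$ bits.

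The usable storage is at least $b(W-2w)_+^2(1-n^{-\eta+o(1)})=bN-o(n)$ bits.

Finally, the network output is bounded everywhere by a power of $n$ that does not depend on $C$. The density $\hat p_t$ is also bounded by a fixed power of $n$, and it has Gaussian tails outside $[-n,n]^d$ on $\Omega$. Taking $C$ large proves the claim. $\square$

### C.4 Step 4. Choice of parameters

By (17) and Lemma C.1, $\min_{\mathcal F(W)}\mathcal E\le\mathsf L(U)+o_P(1)$ whenever the records fit. For larger $W$, we use a subnetwork and set the other weights to zero.

**Case 1: $c$ is finite.** Choose $r$ with $\mathsf c_d(r)=c-\epsilon$, and let $U$ be the whole active region. The records fit by (15), and $\mathsf L(U)=\Phi_d(c-\epsilon)+o(1)$. As $\epsilon>0$ is arbitrary, $\min\mathcal E\le\Phi_d(c_n)+o_P(1)$.

**Case 2: $c=-\infty$.** Fix $r>1$, and let $U$ be the longest initial segment that fits. For large $n$, this is not the whole active region. Each record has $o(n)$ bits, so (15) gives
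$$\int_U(\gamma+\mathsf c_d(r))\,dP=\Gamma_n+c_n+o(1).$$
Consequently,
$$\mathsf L(U)=-c_n+\big(\mathsf e_d(r)+\mathsf c_d(r)\big)P(U)+o(1).$$
Letting $r\downarrow1$ and using (3), we again obtain $\min\mathcal E\le\Phi_d(c_n)+o_P(1)$.

In both cases, $\log|\mathcal F(W)|\le bN\log2=n(\Gamma_n+c_n)$. Theorem 4.2 therefore applies to $\hat s$ and gives all the conclusions.

**Case 3: $c=+\infty$.** All records fit for every fixed $r$. Letting $r\to\infty$ gives $\mathcal E(\hat s)=o_P(1)$. By the Girsanov bound and Pinsker's inequality, $Q_{\hat s}$ is within $o_P(1)$ in total variation of the law of $x_i+\sigma Z$. With probability tending to one, such a sample lies in the cell of $x_i$, and every other training point is at distance much larger than $h$. Hence $\mathrm{Copy}(\hat s)$ and $\mathrm{Mem}(\hat s)$ both tend to one in probability. $\square$
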